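# A Short Proof of the Universal Law of Learning Curves under Entropic Loss

Claude

*Autonomous unpublished manuscript*

Amari and Murata (1993) found that a regular stochastic machine, trained on $t$ examples by maximum likelihood, has generalization error $H_0+m^*/(2t)$ and training error $H_0-m^*/(2t)$ to first order in $1/t$. Here $H_0$ is the least entropic loss in the model and $m^*$ is the effective number of parameters. The present paper gives a complete proof of about one page, which treats both errors at once and covers faithful and unfaithful models. Each error is compared, sample by sample, with the squared length of the mean score, whose expectation is known exactly. Neither the limit distribution of the estimator nor a bound on its moments is used. The probabilistic input consists of the variance of a sample mean and the fourth moment of a binomial frequency. The loss needs two derivatives and second moments, and it need not be convex.

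## 1 Introduction

A trained machine fits its own examples better than it fits new ones. The size of this discrepancy determines the learning curves and underlies model selection. It is easy to calculate formally. A proof is harder, because the errors are expectations of order $1/t$, so that training sets of very small probability can affect the answer.

Three approaches have been taken. The first inserts the normal limit law of the estimator into a Taylor expansion of the loss (Akaike 1974; Takeuchi 1976; Amari and Murata 1993; Watanabe 2009). This gives the right coefficients. However, convergence in distribution does not imply convergence of expectations, and a further argument is needed.

The second approach supplies that argument by bounding the tails or the moments of the rescaled estimator. The tools are large deviation inequalities for the likelihood ratio field (Ibragimov and Has'minskii 1981; Yoshida 2011; Masuda and Shimizu 2017) or maximal inequalities for empirical processes (Nishiyama 2010). These theories reach far beyond the present problem. Their estimates come on top of the proof of asymptotic normality.

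The third approach works at a fixed sample size and separates typical training sets from exceptional ones by concentration or moment inequalities. Zhang *et al.* (2013) bound the squared error of the estimator in this way, for convex losses with Lipschitz Hessians and eighth moments. Frostig *et al.* (2015, Section 5) obtain the exact coefficient of the generalization error for convex losses on a compact set, using bounds on third derivatives and matrix concentration.

We state the result before comparing proofs. Let $\langle e(t)\rangle_{\rm gen}$ and $\langle e(t)\rangle_{\rm train}$ be the expected entropic losses of the maximum likelihood machine on a new example and on its training examples.

**Theorem** (Amari and Murata 1993). *For a regular model,*

$$\langle e(t)\rangle_{\rm gen}=H_0^*+\frac{m^*}{2t}+o(1/t),\qquad \langle e(t)\rangle_{\rm train}=H_0^*-\frac{m^*}{2t}+o(1/t)$$

*where $H_0^*$ is the least expected loss in the model and $m^*$ is defined in Section 4. If the model contains the true machine, $H_0^*$ is its conditional entropy and $m^*$ is the number of parameters.*

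Our proof is closest to that of Frostig *et al.* (2015). Like theirs, it compares the error with the squared mean score on typical training sets and uses a crude bound on the others. The saving comes from measuring everything by one number, the distance $N$ between the empirical and the expected loss functions.

- When $N$ is below a fixed threshold, the comparison holds with a small *relative* error, for training and generalization alike. A relative error survives averaging, so no convergence rate is needed for the estimator or for the Hessian.
- When $N$ is above the threshold, every quantity involved is at most a constant times $N^2$. Rounding the loss to finitely many functions shows that this case contributes $o(1/t)$.

Thus the central limit theorem and the tail theory of the first two approaches drop out. So do the concentration inequalities, third derivatives, and convexity of the third.

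The separate ingredients are classical. Localization by compactness goes back to Wald (1949), and the expansion of the likelihood equation is found in Cramér (1946). Shapiro (2000) treats the empirical loss as a perturbation in a function space. Rounding to finitely many values is the usual route to Mourier's (1953) law of large numbers in Banach spaces. Our lemma is a rate statement of the type of Baum and Katz (1965) [for Banach spaces see Jain (1975) and de Acosta (1981)]. What we contribute is their combination into a short proof, which assumes none of these results.

## 2 Regular Stochastic Machines

A machine with parameter $\mathbf w\in W\subset\mathbf R^m$ answers an input $\mathbf x$ by $y=\pm1$ with probability $p(y\mid\mathbf x,\mathbf w)$. The standard example is

$$p(1\mid\mathbf x,\mathbf w)=k[f(\mathbf x,\mathbf w)],\qquad k(f)=\frac1{1+e^{-\beta f}}\tag{2.1}$$

with a smooth network function $f$ and $0<\beta<\infty$. Examples $z_i=(\mathbf x_i,y_i)$ are drawn independently from a true distribution $p(\mathbf x)p(y\mid\mathbf x)$. We write $E$ for the expectation over one example and $\langle\ \rangle$ for the expectation over the training set. Put

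$$\ell_z(\mathbf w)=-\log p(y\mid\mathbf x,\mathbf w),\qquad L(\mathbf w)=E[\ell_z(\mathbf w)],\qquad L_t(\mathbf w)=\frac1t\sum_{i=1}^t\ell_{z_i}(\mathbf w)\tag{2.2}$$

The maximum likelihood estimator $\hat{\mathbf w}_t$ is any measurable choice of a minimizer of $L_t$ on $W$.

Amari and Murata assume smoothness, finite moments, and a regular Fisher information, without listing exact conditions. We call the model *regular* when the following hold.

**(R1)** $W$ is compact, and its interior contains a closed ball $V$ of positive radius with center $\mathbf w_0^*$. Each $\ell_z$ is continuous on $W$ and twice continuously differentiable on a neighborhood of $V$.

**(R2)** $E\|\ell_z\|^2<\infty$, where

$$\|h\|=\max_W|h|+\max_V|\nabla h|+\max_V|\nabla\nabla h|\tag{2.3}$$

and $|\cdot|$ is the Euclidean norm of a vector or the operator norm of a matrix.

**(R3)** $\mathbf w_0^*$ is the only minimizer of $L$ on $W$, and $\nabla\nabla L(\mathbf w_0^*)$ is positive definite.

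By (R2) and dominated convergence, $L$ is continuous on $W$ and twice continuously differentiable on $V$, and its derivatives may be taken under $E$. For the machine (2.1), condition (R2) holds whenever $E\|f(\mathbf x,\cdot)\|^4<\infty$, and in particular for bounded inputs. Section 5 shows that the law fails if compactness is simply omitted or the exponent in (R2) is lowered.

The symmetries of a layered network, such as permutations of hidden units, cause no difficulty in (R3). Suppose that a finite group of isometries preserves $W$ and the behavior of the machine, and that the minimizers are the images of $\mathbf w_0^*$. Keep only the points of $W$ that are at least as near to $\mathbf w_0^*$ as to its other images. This compact set represents the same machines, contains a ball about $\mathbf w_0^*$, and has only one minimizer.

## 3 Generalization Error and Training Error in a Faithful Model

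A new example is independent of $\hat{\mathbf w}_t$, so the two entropic errors are

$$\langle e(t)\rangle_{\rm gen}=\langle L(\hat{\mathbf w}_t)\rangle,\qquad\langle e(t)\rangle_{\rm train}=\langle L_t(\hat{\mathbf w}_t)\rangle\tag{3.1}$$

The model is *faithful* if $p(y\mid\mathbf x)=p(y\mid\mathbf x,\mathbf w_0)$ for some $\mathbf w_0\in W$. Then $H_0=L(\mathbf w_0)$ is the conditional entropy of the true machine. Theorems 1 and 2 are numbered as in Amari and Murata (1993).

**Theorem 1.** *Universal Convergence Theorem. For a regular faithful model with $m$ parameters,*

$$\langle e(t)\rangle_{\rm train}=H_0-\frac m{2t}+o(1/t)\tag{3.2}$$

$$\langle e(t)\rangle_{\rm gen}=H_0+\frac m{2t}+o(1/t)\tag{3.3}$$

The equality of the two coefficients has a simple reason. The function $L$ is least at $\mathbf w_0$, and $L_t$ is least at $\hat{\mathbf w}_t$. The generalization error records how much $L$ rises from $\mathbf w_0$ to $\hat{\mathbf w}_t$. The training error records how much $L_t$ rises on the way back. Both rises start with zero slope and run along the same segment with nearly the same curvature. The Appendix makes this precise.

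## 4 Extension to Unfaithful Models

When the true machine lies outside the model, $\mathbf w_0^*$ specifies the machine nearest to it in Kullback–Leibler divergence. In either case, define

$$H_0^*=L(\mathbf w_0^*),\qquad G^*=E[\nabla\ell_z(\mathbf w_0^*)\nabla\ell_z(\mathbf w_0^*)^T],\qquad K^*=\nabla\nabla L(\mathbf w_0^*)\tag{4.1}$$

**Theorem 2.** *General Convergence Theorem. For a regular model, faithful or not,*

$$\langle e(t)\rangle_{\rm train}=H_0^*-\frac{m^*}{2t}+o(1/t)\tag{4.2}$$

$$\langle e(t)\rangle_{\rm gen}=H_0^*+\frac{m^*}{2t}+o(1/t)\tag{4.3}$$

*where $m^*=\mathrm{tr}(K^{*-1}G^*)$.*

The Appendix proves Theorem 2 directly and obtains Theorem 1 as a special case.

## 5 Role of the Regularity Conditions

The two examples in this section explain the conditions. They are not used in the proof.

First, the parameter has to be restricted. Take $W=\mathbf R^m$ and any machine (2.1) in which one parameter is an additive bias in $f$. In a faithful model, all $t$ outputs equal $1$ with positive probability. Raising the bias then always raises the likelihood, so $\hat{\mathbf w}_t$ does not exist. Admitting infinite parameters does not help: already for $f=w$, the choice $\hat w_t=\infty$ makes the generalization error infinite for every $t$. Restriction to a compact $W$ leaves the estimator unchanged whenever the unrestricted one exists and lies in $W$.

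Second, the exponent $2$ in (R2) cannot be lowered. Fix $1<\alpha<2$, and let a scalar input satisfy $\mathrm{Prob}(x>s)=\kappa s^{-\alpha}$ for $s\ge1$. Let the true machine emit $1$ with probability $k(1/2)$ for every input. On $W=[-1,1]\cup\{2\}$, define

$$p(1\mid x,w)=\begin{cases}k(w),&|w|\le1,\ x\le1\\ e^{-x},&|w|\le1,\ x>1\\ 1/2,&w=2\end{cases}$$

For small $\kappa>0$ we have $L(1/2)<\log2=L(2)$, and (R1) and (R3) hold with $w_0^*=1/2$. All moments of $\|\ell_z\|$ of order below $\alpha$ are finite. If some example has $y_i=1$ and $x_i>t$, then $L_t>1>\log2$ on $[-1,1]$, and hence $\hat w_t=2$. This event has probability of order $t^{1-\alpha}$, so (4.3) fails.

In this example $L_t(1/2)<\log 2$ with probability tending to one. The estimator then equals the ordinary estimator for a coin and is asymptotically normal. Asymptotic normality alone therefore does not imply the law.

## Conclusions

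Both learning curves of the maximum likelihood machine follow from one inequality, (A7) below, which holds for every training set. The coefficient $m^*$ enters as the variance of the score, and no normal distribution is involved. The proof of Theorem 2 uses neither the binary output nor the logarithmic form of the loss, so it applies to any loss satisfying (R1)–(R3). Unlike the third approach, it gives no explicit bound on the remainder. The companion statements of Amari and Murata on the Bayes and Gibbs algorithms concern other learning rules and are not treated here.

## Appendix: Mathematical Proofs

Put $N=\|L_t-L\|$. By (R2), $\langle N^2\rangle$ is finite. We write $1\{\cdot\}$ for the indicator of an event.

**Lemma.** *For every fixed $\delta>0$,*

$$\langle N^2\,1\{N>\delta\}\rangle=o(1/t)\tag{A1}$$

*Proof.* The functions with the smoothness in (R1) form a separable space under the norm (2.3). Indeed, $h\mapsto(h,\nabla h,\nabla\nabla h)$ embeds them isometrically in a product of spaces of continuous functions on compact sets. Take a dense sequence $h_1=0,h_2,\dots$, and let

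$$r(z)=\min_{j\le J}\|\ell_z-h_j\|$$

This is at most $\|\ell_z\|$ and tends to $0$ as $J\to\infty$. Given $0<\gamma\le\delta/6$, dominated convergence lets us fix $J$ so that $E[r^2]\le\gamma^2$.

Round each $\ell_z$ to the first $h_j$ that attains the minimum. Let $\pi_j$ be the probability of obtaining $h_j$, and let $\hat\pi_j$ be its relative frequency in the training set. Rounding moves $L$ by at most $E[r]\le\gamma$ in norm, and it moves $L_t$ by at most $t^{-1}\sum_i r(z_i)$. Hence

$$N\le S+T+2\gamma,\qquad S=\sum_{j\le J}|\hat\pi_j-\pi_j|\,\|h_j\|,\qquad T=\Big|\frac1t\sum_{i=1}^t r(z_i)-E[r]\Big|$$

The variance of a mean gives $\langle T^2\rangle\le\gamma^2/t$. The binomial fourth moment satisfies $\langle(\hat\pi_j-\pi_j)^4\rangle\le t^{-2}$, so $\langle S^4\rangle=O(t^{-2})$.

If $N>\delta$, then $2\gamma<N/3$, so $N\le3S$ or $N\le3T$. In the first case, $N^2\le N^4/\delta^2\le81S^4/\delta^2$. Therefore

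$$t\,\langle N^2\,1\{N>\delta\}\rangle\le\frac{81\,t}{\delta^2}\langle S^4\rangle+9t\langle T^2\rangle\le O(1/t)+9\gamma^2$$

Let $t\to\infty$ and then $\gamma\to0$. ∎

**Proof of Theorem 2.** An invertible affine change of parameter preserves the errors, $m^*$, and regularity (with a new ball $V$). We may therefore assume $\mathbf w_0^*=0$ and $K^*=I$, so that $m^*=\mathrm{tr}\,G^*$. Write $\hat{\mathbf w}=\hat{\mathbf w}_t$ and define three nonnegative quantities,

$$A=L(\hat{\mathbf w})-L(0),\qquad B=L_t(0)-L_t(\hat{\mathbf w}),\qquad Q=\tfrac12|\nabla L_t(0)|^2$$

Since $A+B=(L-L_t)(\hat{\mathbf w})-(L-L_t)(0)$ and $\nabla L(0)=0$, we have

$$A+B\le2N,\qquad Q\le N^2/2\tag{A2}$$

Now $\langle L_t(0)\rangle=H_0^*$, and $\nabla L_t(0)$ is the mean of $t$ independent vectors with mean $0$ and covariance $G^*$. This gives the exact relations

$$\langle e(t)\rangle_{\rm gen}=H_0^*+\langle A\rangle,\qquad\langle e(t)\rangle_{\rm train}=H_0^*-\langle B\rangle,\qquad\langle Q\rangle=\frac{m^*}{2t}\tag{A3}$$

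It remains to compare $A$ and $B$ with $Q$. Fix $0<\varepsilon\le1/4$, and choose an open ball $U\subset V$ centered at $0$ on which $|\nabla\nabla L-I|\le\varepsilon/2$. By (R3) and compactness, there is a $\delta$ with $0<\delta\le\varepsilon/2$ such that $L-L(0)>2\delta$ on $W\setminus U$. Neither $U$ nor $\delta$ depends on $t$.

Suppose that $N\le\delta$. Then $A\le2\delta$ by (A2), so $\hat{\mathbf w}\in U$ and consequently $\nabla L_t(\hat{\mathbf w})=0$. Apply Taylor's formula to $L$ and to $L_t$, each about its own minimizer. For some points $\mathbf w',\mathbf w''$ on the segment from $0$ to $\hat{\mathbf w}$,

$$2A=\hat{\mathbf w}^T\nabla\nabla L(\mathbf w')\,\hat{\mathbf w},\qquad 2B=\hat{\mathbf w}^T\nabla\nabla L_t(\mathbf w'')\,\hat{\mathbf w}\tag{A4}$$

Along the same segment,

$$\nabla L_t(0)=-\int_0^1\nabla\nabla L_t(s\hat{\mathbf w})\,\hat{\mathbf w}\,ds\tag{A5}$$

Both Hessians are within $\varepsilon$ of $I$ on $U$. Hence $2A$ and $2B$ lie between $(1-\varepsilon)|\hat{\mathbf w}|^2$ and $(1+\varepsilon)|\hat{\mathbf w}|^2$, while $2Q$ lies between $(1-\varepsilon)^2|\hat{\mathbf w}|^2$ and $(1+\varepsilon)^2|\hat{\mathbf w}|^2$. It follows that

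$$\max(|A-Q|,|B-Q|)\le\frac{3\varepsilon+\varepsilon^2}{(1-\varepsilon)^2}\,Q\le6\varepsilon Q\tag{A6}$$

If instead $N>\delta$, then (A2) bounds both differences by $2N+N^2/2\le3N^2/\delta$. For every training set, therefore,

$$\max(|A-Q|,|B-Q|)\le6\varepsilon Q+\frac3\delta\,N^2\,1\{N>\delta\}\tag{A7}$$

Multiply by $t$ and take expectations. By (A3) and the Lemma, the right side becomes $3\varepsilon m^*+o(1)$. Since $\varepsilon$ can be arbitrarily small, $t\langle A\rangle$ and $t\langle B\rangle$ both tend to $m^*/2$. With (A3), this proves (4.2) and (4.3). ∎

**Proof of Theorem 1.** The difference $L(\mathbf w)-L(\mathbf w_0)$ is a Kullback–Leibler divergence and so is nonnegative. By (R3), $\mathbf w_0^*=\mathbf w_0$ and $H_0^*=H_0$. Writing $p=p(y\mid\mathbf x,\mathbf w)$, we have

$$\nabla\nabla\ell_z=\nabla\ell_z\nabla\ell_z^T-\frac{\nabla\nabla p}{p}$$

At $\mathbf w_0$, the conditional expectation of the last fraction given $\mathbf x$ is $\sum_y\nabla\nabla p=\nabla\nabla1=0$. Thus $K^*=G^*$ and $m^*=m$, and Theorem 2 applies. ∎
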